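\documentclass{article}
\usepackage{a4,amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}

\title{Exact states of finite element controls for distributed hyperbolic optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the distributed tracking problem for the wave equation with $L^2$ regularization, discretized by continuous piecewise-linear space-time finite elements with the regularization parameter $\varrho=h^4$. For a target of Sobolev regularity $s\in[0,2]$ with compatible boundary and initial values, the finite element state has an $L^2$ error of order $h^s$. We ask what happens when the computed control is applied to the wave equation itself. In two or more space dimensions, the worst-case distance of the resulting exact state from the target is precisely of order $h^{s-1}$. This holds on every family of shape-regular, quasi-uniform simplicial meshes, with or without mass lumping. Every sequence of such meshes with $h\to0$ also admits piecewise smooth targets with one planar jump to which the exact states do not converge. The best continuous piecewise-linear control attains the order $h^{3s/4}$, and this is sharp on uniform Kuhn meshes. A local postprocessing yields a smooth control whose exact state has the full order $h^s$.
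\end{abstract}

\noindent\textbf{MSC:} 49J20, 49M25, 35L05, 65M60, 65M15

\section{Introduction}
Let $Q=\Omega\times(0,T)$ with $\Omega\subset\mathbb R^d$. For a target $y_d\in L^2(Q)$ and a parameter $\varrho>0$, we consider the optimal control problem (OCP) of minimizing
\begin{equation}\label{eq:ocp}
\mathcal J(y,u)=\frac12\,\|y-y_d\|_{L^2(Q)}^2+\frac\varrho2\,\|u\|_{L^2(Q)}^2
\end{equation}
subject to the wave equation
\begin{equation}\label{eq:wave}
\Box y:=\partial_{tt}y-\Delta_xy=u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y=\partial_ty=0\ \text{ on }\Sigma_0,
\end{equation}
where $\Sigma=\partial\Omega\times(0,T)$ and $\Sigma_0=\Omega\times\{0\}$. We write $y=\Sol u$, and call $\Sol u$ the \emph{exact state} of the control $u$.

Langer, L\"oscher, Steinbach, and Yang \cite{LLSY} discretize the optimality system by continuous piecewise-linear finite elements (FE) on unstructured simplicial meshes of $Q$. No CFL condition is imposed. With the choice $\varrho=h^4$, the FE state $y_h$ approximates the target with the best possible order, and the Schur complement is spectrally equivalent to the mass matrix. This leads to solvers of optimal complexity, which are also applied to discontinuous targets. The error that is analyzed and measured in \cite{LLSY} is $y_h-y_d$. However, what acts on the physical system is the control $u_h=-\varrho^{-1}p_h$, obtained from the FE adjoint state $p_h$, and the system responds with $\Sol u_h$. So we ask: does the computed control steer the wave to the target?

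For fixed $\varrho$, such a question reduces to an error estimate for the control; see, e.g., \cite{PK} for discretizations of hyperbolic OCPs. This reduction is not available for $\varrho=h^4$, since the controls for rough targets are unbounded as $h\to0$. For the energy regularization of L\"oscher and Steinbach \cite{LS}, the distribution $\Box y_h$ is an admissible control with exact state $y_h$. It is concentrated on the mesh facets, and is not admissible in \eqref{eq:ocp}. The recovery of discrete controls is treated abstractly in \cite[Section~2.3]{LLSYnested}, under an approximation assumption that would here read $\|w-\Pi_hw\|_{L^2}\le C h^2\|\Box w\|_{L^2}$. Its analogue holds for the Laplacian on a convex domain, but localized plane waves of wavelength $h$ violate it for $\Box$. In exact controllability, discrete controls may diverge because slow spurious waves do not reach the control region \cite{Zuazua}; stabilized space-time methods for such problems are analyzed in \cite{BFMO}. In \eqref{eq:wave}, the control acts everywhere, and this obstruction is absent. We are not aware of earlier upper or lower bounds for $\Sol u_h-y_d$ in the regime $\varrho=h^4$.

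In this paper, we answer the question for $d\ge2$ and shape-regular, quasi-uniform meshes. Let $X^s$, $s\in[0,2]$, denote the Sobolev scale of targets with compatible boundary and initial values, for which $\|y_h-y_d\|_{L^2(Q)}\le Ch^s\|y_d\|_{X^s}$. We prove that
\[
c\,h^{s-1}\le\sup_{0\ne y_d\in X^s}\frac{\|\Sol u_h-y_d\|_{L^2(Q)}}{\|y_d\|_{X^s}}\le C\,h^{s-1}
\]
on \emph{every} sufficiently fine mesh of this kind. Thus exactly one order is lost, and the exact states can be unbounded if $s<1$. The loss is not confined to oscillating targets. If a smooth function is cut off along a hyperplane, then $y_h$ converges with order $h^{1/2}$, whereas $\Sol u_h$ fails to converge to the target for a set of hyperplanes of positive measure. We then look for better controls. The best continuous piecewise-linear control attains the order $h^{3s/4}$, and no more on uniform Kuhn meshes. Hence, on these meshes, no other choice of $\varrho$ restores the order $h^s$ for $s>0$. A local postprocessing of $y_h$, which leaves the FE space, does restore it.

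The lower bound rests on the fact that no mesh is exact for all plane waves if $d\ge2$. Babu\v ska and Sauter \cite{BS} proved a result of this type for Helmholtz stencils on uniform grids by means of their symbols. An unstructured mesh has no symbol. We use instead the vertex expansion of exponential integrals over polytopes \cite{Brion}, which was applied to the zeros of their Fourier--Laplace transforms in \cite{MR,KS}. We show that exactness would split every discrete plane wave into localized discrete waves. A superposition of those carries no mean flux, in contrast to a long plane wave.

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:waves} contains the analysis of plane waves, from which the error bounds follow in Section~\ref{sec:exact}. Other controls are studied in Section~\ref{sec:other}, and Section~\ref{sec:end} lists some remaining questions.

\section{Preliminaries and specifications}\label{sec:pre}
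Throughout, $\Omega\subset\mathbb R^d$ is a bounded Lipschitz polytope, $d\ge2$, $n=d+1$, and $z=(x,t)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the scalar product of $L^2(Q)$, and we put
\[
[\xi,\eta]:=\xi_x\cdot\eta_x-\xi_t\eta_t,\qquad b(y,q):=\int_Q[\nabla y,\nabla q]\,dz .
\]
All products are extended bilinearly to complex arguments.

Let $Y$ and $P$ consist of the functions in $H^1(Q)$ that vanish on $\Sigma$ and at $t=0$, respectively on $\Sigma$ and at $t=T$. For $u\in L^2(Q)$, there is a unique $\Sol u\in Y$ with $b(\Sol u,q)=\langle u,q\rangle$ for all $q\in P$, and $\|\Sol u\|_{H^1(Q)}\le C\|u\|$; see \cite[Theorem~5.1]{SZ}. By time reversal, $\Sol^*g\in P$ satisfies $b(v,\Sol^*g)=\langle v,g\rangle$ for all $v\in Y$, with the same bound. Moreover,
\begin{equation}\label{eq:ultra}
\langle\Sol u,\Box w\rangle=\langle u,w\rangle\quad\text{for all }w\in C_0^\infty(Q).
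\end{equation}
The targets are measured in the interpolation spaces $X^s:=[L^2(Q),X^2]_{s/2}$, $s\in[0,2]$, where
\[
X^2:=\{y\in H^2(Q):\ y=0\text{ on }\Sigma,\ y=\partial_ty=0\text{ on }\Sigma_0\}.
\]
For $y\in X^2$ we have $\Sol\Box y=y$ and $\|y\|_{X^s}\le\|y\|^{1-s/2}\|y\|_{H^2(Q)}^{s/2}$.

We fix $\kappa\ge1$. A \emph{mesh} $\mathcal T_h$ is an admissible decomposition of $Q$ into simplices $\tau$ such that
\begin{equation}\label{eq:mesh}
\operatorname{diam}\tau\le\kappa h,\qquad|\tau|\ge\kappa^{-1}h^n .
\end{equation}
Every shape-regular, globally quasi-uniform family satisfies \eqref{eq:mesh} for some $\kappa$. The positive constants $c,C,h_0$ may change from line to line. They depend only on $Q$, $\kappa$, and fixed auxiliary sets and functions, and never on the particular mesh. Let $S_h^1$ be the space of continuous piecewise-linear functions, with nodes $z_i$ and hat functions $\varphi_i$, and let $Y_h=S_h^1\cap Y$ and $P_h=S_h^1\cap P$. We denote the nodal interpolation by $I_h$, and a Scott--Zhang operator \cite{ScottZhang} onto $Y_h$ or $P_h$ by $\Pi_h$.

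With $\varrho=h^4$ and $u_h=-\varrho^{-1}p_h$, the scheme of \cite{LLSY} is to find $(u_h,y_h)\in P_h\times Y_h$ such that
\begin{equation}\label{eq:scheme}
\begin{aligned}
\langle u_h,q_h\rangle_h-b(y_h,q_h)&=0&&\forall\,q_h\in P_h,\\
h^4\,b(v_h,u_h)+\langle y_h,v_h\rangle&=\langle y_d,v_h\rangle&&\forall\,v_h\in Y_h.
\end{aligned}
\end{equation}
Here $\langle u_h,q_h\rangle_h$ is either $\langle u_h,q_h\rangle$ or the mass-lumped product $\int_QI_h(u_hq_h)\,dz$. All results hold for both choices. The induced norm $\|\cdot\|_h$ is uniformly equivalent to $\|\cdot\|$ on $S_h^1$. Since lumping is exact on an element if one factor is constant, we have
\begin{equation}\label{eq:lump}
|\langle u_h,q_h\rangle-\langle u_h,q_h\rangle_h|\le Ch\,\|u_h\|\,|q_h|_{H^1(Q)}.
\end{equation}

We need the following variant of \cite[Theorem~1]{LLSY}. We prove it directly, so as not to depend on the regularization estimates assumed there.

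\begin{lemma}\label{lem:state}
For $y_d\in X^s$, $s\in[0,2]$, there holds
\begin{equation}\label{eq:state}
\|y_h-y_d\|+h^2\|u_h\|\le Ch^s\|y_d\|_{X^s}.
\end{equation}
For $s=2$, we also have $|y_h-y_d|_{H^1(Q)}\le Ch\|y_d\|_{X^2}$.
\end{lemma}

\begin{proof}
Define $\Box_h:Y_h\to P_h$ by $\langle\Box_hv_h,q_h\rangle_h=b(v_h,q_h)$. Then $u_h=\Box_hy_h$, and $y_h$ minimizes $\|v_h-y_d\|^2+h^4\|\Box_hv_h\|_h^2$. Comparison with $v_h=0$ settles $s=0$. For $s=2$, we compare with $v_h=\Pi_hy_d$. By an inverse inequality,
\[
b(v_h,q_h)=b(v_h-y_d,q_h)+\langle\Box y_d,q_h\rangle\le C\|y_d\|_{X^2}\|q_h\|,
\]
so that $\|\Box_hv_h\|_h\le C\|y_d\|_{X^2}$. This gives \eqref{eq:state} for $s=2$, and then for all $s$ by interpolation. The last assertion follows from an inverse inequality for $y_h-\Pi_hy_d$.
\end{proof}

The next lemma is the classical decay of inverses of banded matrices, cf.\ \cite{DMS}.

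\begin{lemma}\label{lem:decay}
Let $\mathcal K$ be a real, finite or infinite matrix whose indices $i$ are attached to nodes $z_i$ of a triangulation satisfying \eqref{eq:mesh}, at most two to each node. Assume that $|\mathcal K_{ij}|\le C$, that $\mathcal K_{ij}=0$ for $|z_i-z_j|>\kappa h$, and that $\mathcal K+\mathcal K^\top\ge cI$. Then
\[
|(\mathcal K^{-1})_{ij}|\le C'e^{-\gamma|z_i-z_j|/h},
\]
where $C'$ and $\gamma\in(0,1]$ depend only on $n,\kappa,c,C$.
\end{lemma}

\begin{proof}
For a small fixed $\epsilon>0$, the $\ell^2$ operator norm of $I-\epsilon\mathcal K$ is at most a constant less than one. The $m$-th term of the series $\mathcal K^{-1}=\epsilon\sum_m(I-\epsilon\mathcal K)^m$ has no entries with $|z_i-z_j|>m\kappa h$.
\end{proof}

Lemma~\ref{lem:decay} applies to \eqref{eq:scheme} and to its transpose. Indeed, take $(h^2u_h,y_h)$ as unknowns, and multiply the two equations by $h^{2-n}$ and $h^{-n}$. Then the diagonal blocks are scaled mass matrices, and the off-diagonal part is bounded and skew-symmetric.

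\section{Plane waves on unstructured meshes}\label{sec:waves}
For $0\ne k\in\mathbb R^d$, let
\[
\xi_k:=(k,|k|),\qquad\theta_k:=(k/|k|,-1).
\]
The plane wave $e^{\ii\xi_k\cdot z}$ solves the homogeneous wave equation, and it is constant in the direction $\theta_k$. By $O_L$ we denote the ball of radius $L$ about the origin of $\mathbb R^n$.

\subsection{Triangulations of the whole space}
Let $\mathcal T$ be an admissible triangulation of $\mathbb R^n$ that satisfies \eqref{eq:mesh} with $h=1$. Let $M$ be its mass matrix, let $A$ be either $M$ or the lumped mass matrix, and put
\[
B_{ij}:=\int_{\mathbb R^n}[\nabla\varphi_j,\nabla\varphi_i]\,dz,\qquad f_j(\zeta):=\int_{\mathbb R^n}\varphi_j(z)\,e^{\zeta\cdot z}\,dz,\quad\zeta\in\mathbb C^n .
\]
The matrix $B$ is symmetric, and it annihilates the nodal values of affine functions. By Lemma~\ref{lem:decay}, $|(A^{-1})_{ij}|\le Ce^{-\gamma|z_i-z_j|}$. The vector $A^{-1}f(\ii\xi_k)$ represents the (lumped) $L^2$ projection of a plane wave. These projections cannot all solve the discrete wave equation.

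\begin{proposition}\label{prop:key}
There is no such triangulation for which $BA^{-1}f(\ii\xi_k)=0$ holds for almost all $k\in\mathbb R^d$.
\end{proposition}

The proof involves denominators $\omega\cdot e$, where $e$ is an edge vector and $[\omega,\omega]=0$. We control them by passing to complex $\omega$. The set $\mathcal N=\{0\ne\omega\in\mathbb C^n:[\omega,\omega]=0\}$ is a complex manifold, and it contains $(1,\ii,0,\dots,0)$ since $d\ge2$. Let $U\subset\mathcal N$ be a compact neighborhood of this point on which $[\omega,\overline\omega]\ge1$, $|\omega_1|\ge1/2$, and $|\omega|\le2$. We equip $U$ with its surface measure.

\begin{lemma}\label{lem:int}
Let $0<\alpha<1$. For all $e_1,\dots,e_n\in\mathbb R^n$ with $|e_m|\le\kappa$ and $|\det(e_1,\dots,e_n)|\ge\kappa^{-1}$,
\[
\int_U\prod_{m=1}^n|\omega\cdot e_m|^{-2\alpha}\,d\omega\le C(\alpha).
\]
\end{lemma}

\begin{proof}
By compactness, it suffices to bound the integral over a neighborhood of a given $\omega^*\in U$, uniformly for bases near a given basis $(e_m^*)$. Let $I=\{m:\omega^*\cdot e_m^*=0\}$. We claim that the functions $\omega\mapsto\omega\cdot e_m^*$, $m\in I$, have linearly independent differentials on $\mathcal N$ at $\omega^*$. A linear relation between them means that
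\[
\sum_{m\in I}\mu_m\,v\cdot e_m^*=\mu\,[\omega^*,v]\quad\text{for all }v\in\mathbb C^n
\]
and some $\mu\in\mathbb C$. As the $e_m^*$ are real, the left-hand side vanishes for $v=\overline{\omega^*}$. Hence $\mu=0$, and then all $\mu_m=0$.

By the inverse function theorem with parameters, the functions $\omega\cdot e_m$, $m\in I$, are therefore part of a holomorphic chart on a fixed neighborhood of $\omega^*$, with Jacobian bounded from below, for all nearby bases. The factors with $m\notin I$ are bounded there. It remains to note that $|w|^{-2\alpha}$ is locally integrable on $\mathbb C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Suppose that the identity holds for almost all $k$. By continuity, it holds for all $k$.

\emph{Step 1: Vertex expansion.} For a simplex $\tau$ with barycentric coordinates $\varphi_0,\dots,\varphi_n$ and distinct numbers $s_0,\dots,s_n$, the Hermite--Genocchi formula for divided differences gives
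\[
\int_\tau\exp\Big(\sum_ls_l\varphi_l\Big)dz=n!\,|\tau|\sum_le^{s_l}\prod_{m\ne l}(s_l-s_m)^{-1}.
\]
We differentiate with respect to $s_j$, set $s_l=\zeta\cdot z_l$, and sum over the elements. If $\zeta\cdot e\neq0$ for all edge vectors $e$, we obtain
\begin{equation}\label{eq:vertex}
f_j(\zeta)=\sum_lV_{jl}(\zeta)\,e^{\zeta\cdot z_l},\qquad V=V'+V''.
\end{equation}
The entries $V'_{jl}$ and $V''_{jl}$ vanish unless $z_j$ and $z_l$ belong to a common element. They are rational and homogeneous of degree $-n$ and $-n-1$, respectively. For $|\zeta|\le2$,
\begin{equation}\label{eq:W}
|V'_{jl}(\zeta)|+|V''_{jl}(\zeta)|\le CW_l(\zeta),\qquad W_l(\zeta):=\sum_{\tau\ni z_l}\ \prod_{z_m\in\tau,\,m\ne l}|\zeta\cdot(z_m-z_l)|^{-2}.
\end{equation}

\emph{Step 2: Localized discrete waves.} Let $\omega=(\sigma,1)$ with $\sigma\in S^{d-1}$. Since $d\ge2$, the numbers $\omega\cdot z_l$ are pairwise distinct for almost every $\sigma$. Edge lengths are bounded from below, so that for each edge vector $e$ the set $\{\sigma:|\omega\cdot e|<\delta\}$ has measure at most $C\sqrt\delta$. We take $\delta=(1+|z_l|)^{-2n-2}$ for the edges at $z_l$. The Borel--Cantelli lemma shows that, for almost every $\sigma$, $W_l(\omega)$ grows at most polynomially in $|z_l|$. For $\sigma$ with both properties, every $i$, and all $\lambda>0$, our assumption and \eqref{eq:vertex} give
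\[
\sum_l\Big((BA^{-1}V'(\omega))_{il}+\frac1{\ii\lambda}(BA^{-1}V''(\omega))_{il}\Big)e^{\ii\lambda\omega\cdot z_l}=0,
\]
and both sequences of coefficients are absolutely summable. We multiply by $e^{-\ii\lambda\omega\cdot z_l}$ for a fixed $l$, average over $1<\lambda<\Lambda$, and let $\Lambda\to\infty$. This shows that the first coefficients vanish. After multiplication by $\lambda$, the same argument applies to the second ones.

For fixed $i$ and $l$, each coefficient is a finite linear combination of the $V'_{jl}$ or the $V''_{jl}$. It is thus a homogeneous polynomial divided by a product of forms $\zeta\cdot e$ with edge vectors $e$. By continuity and homogeneity, the polynomial vanishes at all real points with $\zeta_t=\pm|\zeta_x|$. Division with remainder in the variable $\zeta_t$ shows that it is a multiple of $[\zeta,\zeta]$. Consequently, for all $\zeta\in\mathcal N$ with $|\zeta|\le2$ for which all $W_l(\zeta)$ are finite, the matrix $K(\zeta):=A^{-1}V(\zeta)$ satisfies
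\begin{equation}\label{eq:kernel}
BK(\zeta)=0,\qquad|K_{il}(\zeta)|\le CW_l(\zeta)\,e^{-\gamma|z_i-z_l|}.
\end{equation}

\emph{Step 3: Choice of a complex direction.} Fix $\alpha\in(1-1/n,1)$. For $L\ge1$, let $\delta_l$ be the distance of $z_l$ from $\partial O_L$. By Lemma~\ref{lem:int}, the integral of $\sum_l(e^{-\gamma\delta_l/4}W_l(\omega))^\alpha$ over $U$ is at most $CL^{n-1}$. Since the $\alpha$-th power is subadditive, there is an $\omega\in U$, depending on $L$, such that
\begin{equation}\label{eq:good}
\sum_le^{-\gamma\delta_l/4}\,W_l(\omega)\le CL^{(n-1)/\alpha}.
\end{equation}
Let $\zeta=\lambda\omega$ with $0<\lambda\le\gamma/8$, so that $|\zeta|\le\gamma/4$, and put $a^\pm:=A^{-1}f(\pm\zeta)$. Then $|a_i^\pm|\le C|e^{\pm\zeta\cdot z_i}|$ and
\[
a_i^\pm=\sum_lK_{il}(\pm\zeta)\,e^{\pm\zeta\cdot z_l}.
\]
These series converge absolutely by \eqref{eq:kernel} and \eqref{eq:good}. In particular, $Ba^-=0$. With the first coordinate $\ell_i$ of $z_i$, we define the flux
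\[
\Phi:=\sum_{z_i\in O_L}a_i^+J_i,\qquad J_i:=\sum_jB_{ij}(\ell_j-\ell_i)\,a_j^-=\sum_jB_{ij}\,\ell_j\,a_j^- .
\]

\emph{Step 4: The flux is a boundary term.} Let $F_{il}:=K_{il}(\zeta)e^{\zeta\cdot z_l}J_i$. The first formula for $J_i$ gives $|J_i|\le C|e^{-\zeta\cdot z_i}|$, and hence
\[
|F_{il}|\le C\lambda^{-2n}\,W_l(\omega)\,e^{-3\gamma|z_i-z_l|/4}.
\]
The second formula, the symmetry of $B$, and \eqref{eq:kernel} give $\sum_iF_{il}=0$ for every $l$. Since $\sum_lF_{il}=a_i^+J_i$, it follows that
\[
\Phi=\sum_{z_i\in O_L,\ z_l\notin O_L}F_{il}-\sum_{z_i\notin O_L,\ z_l\in O_L}F_{il}.
\]
In both sums we have $|z_i-z_l|\ge\delta_l$. Summing first over $i$ and using \eqref{eq:good}, we find
\begin{equation}\label{eq:fluxup}
|\Phi|\le C\lambda^{-2n}L^{(n-1)/\alpha}.
\end{equation}

\emph{Step 5: The flux is a volume term.} We have $a_i^\pm=\int g_i\,e^{\pm\zeta\cdot z}dz$ with $g_i=\sum_j(A^{-1})_{ij}\varphi_j$ and $|g_i(z)|\le Ce^{-\gamma|z-z_i|}$. The row sums of $A$ are $\int\varphi_j\,dz$, so that $\int g_i\,dz=1$. The points $\bar z_i:=\int z\,g_i\,dz$ satisfy $|\bar z_i-z_i|\le C$, and Taylor's formula gives $a_i^\pm=e^{\pm\zeta\cdot\bar z_i}(1+\mathcal O(\lambda^2))$. For neighboring nodes, therefore,
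\[
a_i^+a_j^-=1-(v_j-v_i)+\mathcal O(\lambda^2),\qquad v_i:=\zeta\cdot\bar z_i .
\]
As $\sum_jB_{ij}(\ell_j-\ell_i)=0$, we obtain
\[
\Phi=-\sum_{z_i\in O_L}\sum_jB_{ij}(\ell_j-\ell_i)(v_j-v_i)+\mathcal O(\lambda^2L^n).
\]
Let $v=\sum_iv_i\varphi_i$. The element matrices $B^\tau$ are symmetric with zero row sums, whence
\[
-\sum_{i,j}B_{ij}^\tau(\ell_j-\ell_i)(v_j-v_i)=2\int_\tau[\nabla x_1,\nabla v]\,dz=2\int_\tau\partial_{x_1}v\,dz .
\]
The elements meeting $\partial O_L$ contribute $\mathcal O(L^{n-1})$, and $|v-\zeta\cdot z|\le C$. Thus the divergence theorem yields
\[
\Phi=2\lambda\omega_1|O_L|+\mathcal O(\lambda^2L^n)+\mathcal O(L^{n-1}),
\]
with constants independent of $\omega$, $\lambda$, and $L$. We fix a sufficiently small $\lambda$ and let $L\to\infty$. Then $|\Phi|\ge c\lambda L^n$, which contradicts \eqref{eq:fluxup} because $(n-1)/\alpha<n$.
\end{proof}

\begin{remark}
Proposition~\ref{prop:key} is false for $d=1$. On the grid of unit squares halved by parallel diagonals, $A^{-1}f(\ii\xi)$ is a multiple of the nodal vector of $e^{\ii\xi\cdot z}$, and $B$ has the symbol $4\sin^2(\xi_x/2)-4\sin^2(\xi_t/2)$.
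\end{remark}

\subsection{The plane wave content of the control}
We return to meshes of $Q$. Fix an open ball $D$ with $\overline D\subset Q$, and $\chi_0\in C_0^\infty(Q)$ with $\chi_0=1$ near $\overline D$. For the localized plane waves $w_k:=\chi_0\,e^{\ii\xi_k\cdot z/h}$, we have
\begin{equation}\label{eq:boxw}
\Box w_k=e^{\ii\xi_k\cdot z/h}\big(\Box\chi_0-2\ii h^{-1}[\xi_k,\nabla\chi_0]\big).
\end{equation}
Let the complex-valued pair $(a_k,r_k)\in P_h\times Y_h$ solve the transposed system
\begin{equation}\label{eq:adj}
\begin{aligned}
\langle a_k,q_h\rangle_h+h^2\,b(r_k,q_h)&=\langle w_k,q_h\rangle&&\forall\,q_h\in P_h,\\
-h^2\,b(v_h,a_k)+\langle r_k,v_h\rangle&=0&&\forall\,v_h\in Y_h.
\end{aligned}
\end{equation}
By Lemma~\ref{lem:decay}, uniformly in $k$,
\begin{equation}\label{eq:bounded}
|a_k|+|r_k|+h|\nabla r_k|\le C\quad\text{in }Q.
\end{equation}
Testing \eqref{eq:adj} with $(u_h,y_h)$ and \eqref{eq:scheme} with $(a_k,r_k)$, we get
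\[
\langle u_h,w_k\rangle=b(y_h,a_k)+h^{-2}\langle y_d-y_h,r_k\rangle=h^{-2}\langle y_d,r_k\rangle .
\]
If $\chi_0=1$ near the support of $y_d$, then $\langle y_d,\Box w_k\rangle=0$, and \eqref{eq:ultra} gives the error representation
\begin{equation}\label{eq:repr}
\langle\Sol u_h-y_d,\Box w_k\rangle=\langle u_h,w_k\rangle=h^{-2}\langle y_d,r_k\rangle .
\end{equation}
Hence we need a lower bound for $r_k$.

\begin{lemma}\label{lem:rad}
There are $\Lambda,c,h_0>0$ such that, on every mesh with $h\le h_0$,
\[
\int_{|k|\le\Lambda}\|h\,\theta_k\cdot\nabla r_k\|_{L^2(D)}^2\,dk\ge c .
\]
\end{lemma}

\begin{proof}
Otherwise, for every $m\in\mathbb N$, there is a mesh with $h\le m^{-2}$ for which the integral over $|k|\le m$ is at most $2^{-m}$. For large $m$, $D$ contains at least $c(mh)^{-n}$ disjoint balls of radius $mh$. We choose one with the smallest contribution, and map it onto $O_m$ by a translation and the dilation by $1/h$. For each $k$, we multiply the transformed functions by a unimodular constant such that $w_k$ becomes $e^{\ii\xi_k\cdot z}$ on $O_m$. The resulting functions $a_k^m$, $r_k^m$ satisfy
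\[
\int_{|k|\le m}\|\theta_k\cdot\nabla r_k^m\|_{L^2(O_m)}^2\,dk\le Cm^n2^{-m}.
\]
The right-hand side is summable. Thus $\|\theta_k\cdot\nabla r_k^m\|_{L^2(O_m)}\to0$ for almost every $k$.

The rescaled meshes have uniformly separated nodes and uniformly nondegenerate elements. By a diagonal argument, there is a subsequence along which, in every bounded region, the connectivity is eventually constant and the nodes converge. The limit is an admissible triangulation $\mathcal T$ of $\mathbb R^n$ satisfying \eqref{eq:mesh} with $h=1$.

For almost every $k$, the above convergence holds and $\theta_k$ is parallel to no facet of $\mathcal T$. Fix such a $k$. By \eqref{eq:bounded}, the nodal values of $a_k^m$ and $r_k^m$ converge along a further subsequence to bounded vectors $a$ and $r$. We identify $r$ with its FE function on $\mathcal T$. Passing to the limit in \eqref{eq:adj}, we find
\[
Aa+Br=f(\ii\xi_k),\qquad Mr=Ba,\qquad\theta_k\cdot\nabla r=0 .
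\]
The jump of $\nabla r$ across a facet is normal to the facet and orthogonal to $\theta_k$, and so it vanishes. Hence $r$ is affine and bounded, i.e., constant. We sum the equations $Mr=Ba$ over the nodes in $O_L$. Since $B$ has zero column sums, we get $|r|L^n\le CL^{n-1}$, and thus $r=0$. It follows that $a=A^{-1}f(\ii\xi_k)$ and $Ba=0$. This holds for almost every $k$, contrary to Proposition~\ref{prop:key}.
\end{proof}

\section{The exact state of the finite element control}\label{sec:exact}
\subsection{Targets in Sobolev spaces}
We can now determine the worst-case error.

\begin{theorem}\label{thm:main}
Let $d\ge2$. There are $c,C,h_0>0$, depending only on $Q$ and $\kappa$, such that on every mesh satisfying \eqref{eq:mesh} with $h\le h_0$, and for all $s\in[0,2]$, the control $u_h$ of \eqref{eq:scheme} satisfies
\[
c\,h^{s-1}\le\sup_{0\ne y_d\in X^s}\frac{\|\Sol u_h-y_d\|}{\|y_d\|_{X^s}}\le C\,h^{s-1}.
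\]
The lower bound already holds for targets in $C_0^\infty(Q)$.
\end{theorem}

\begin{proof}
For the upper bound, let $g\in L^2(Q)$, $w=\Sol^*g$, and $q_h=\Pi_hw\in P_h$. For any $v\in X^2$, the first equation in \eqref{eq:scheme} gives
\begin{align*}
\langle\Sol u_h-y_h,g\rangle&=\langle u_h,w\rangle-b(y_h,w)\\
&=\langle u_h-\Box v,w-q_h\rangle-b(y_h-v,w-q_h)+\langle u_h,q_h\rangle-\langle u_h,q_h\rangle_h .
\end{align*}
With \eqref{eq:lump} and $\|w\|_{H^1(Q)}\le C\|g\|$, we conclude that
\[
\|\Sol u_h-y_h\|\le C\big(h\|u_h\|+h\|\Box v\|+|y_h-v|_{H^1(Q)}\big).
\]
For $s=0$, we take $v=0$ and use an inverse inequality. For $s=2$, we take $v=y_d$. In both cases Lemma~\ref{lem:state} gives the upper bound, and interpolation extends it to all $s$.

For the lower bound, let $D^+$ be the union of the elements meeting $D$. For small $h$, we have $\chi_0=1$ near $D^+$. By Lemma~\ref{lem:rad} and an inverse inequality, there is a $k$ with $|k|\le\Lambda$ and $\|r_k\|_{L^2(D^+)}\ge c$. Fix a smooth, nonnegative, nonzero function with compact support in the open reference simplex. Let $\psi_h$ be the sum of its affine images on the elements of $D^+$, and set $y_d:=\psi_h\overline{r_k}\in C_0^\infty(Q)$. Scaling and \eqref{eq:bounded} give
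\[
\langle y_d,r_k\rangle\ge c,\qquad\|y_d\|+h^2\|y_d\|_{H^2(Q)}\le C,
\]
so that $\|y_d\|_{X^s}\le Ch^{-s}$. By \eqref{eq:boxw}, $\|\Box w_k\|\le Ch^{-1}$. Now \eqref{eq:repr} yields $\|\Sol u_h-y_d\|\ge ch^{-1}$. Since the scheme is real and linear, the real or the imaginary part of $y_d$ is a target as required.
\end{proof}

The uniform boundedness principle turns this into a statement about fixed targets.

\begin{corollary}
Let a sequence of meshes with $h\to0$ be given. For all $s\in[0,2]$ and $\epsilon>0$, there is a dense $G_\delta$ set of targets $y_d\in X^s$ for which $\limsup h^{1-s-\epsilon}\|\Sol u_h-y_d\|=\infty$. In particular, if $s<1$, the exact states are unbounded in $L^2(Q)$ for a dense $G_\delta$ set of targets in $X^s$.
\end{corollary}

\subsection{Discontinuous targets}
Fix a nonnegative, nonzero $\chi\in C_0^\infty(Q)$, and $R$ with $\overline Q\subset O_{R-1}$. We consider the piecewise smooth targets
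\begin{equation}\label{eq:jump}
y_d(z)=\begin{cases}\chi(z)&\text{if }\nu\cdot z<\beta,\\0&\text{otherwise,}\end{cases}\qquad(\nu,\beta)\in\mathcal P:=S^d\times(-R,R).
\end{equation}
We shall average over $\mathcal P$ and apply Plancherel's theorem, as in the Fourier method of discrepancy theory \cite{Beck}.

\begin{theorem}\label{thm:jump}
Let $d\ge2$. There are $c,C,h_0>0$, depending only on $Q$, $\kappa$, and $\chi$, with the following property. On every mesh with $h\le h_0$, the solutions of \eqref{eq:scheme} for the targets \eqref{eq:jump} satisfy $\|y_h-y_d\|\le Ch^{1/2}$, whereas
\[
\|\Sol u_h-y_d\|\ge c
\]
on a subset of $\mathcal P$ of measure at least $c$. For every sequence of meshes with $h\to0$, we have $\limsup\|\Sol u_h-y_d\|\ge c$ on a subset of $\mathcal P$ of measure at least $c$.
\end{theorem}

\begin{proof}
\emph{Step 1: Pointwise bounds.} The pair $(h^2u_h,y_h-I_hy_d)$ solves the scaled system \eqref{eq:scheme} with the right-hand sides
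\[
h^{2-n}\,b(I_hy_d,\varphi_j)\qquad\text{and}\qquad h^{-n}\langle y_d-I_hy_d,\varphi_j\rangle .
\]
These are bounded. If the support of $\varphi_j$ does not meet the hyperplane, they are $\mathcal O(h^2)$, because then $b(I_hy_d,\varphi_j)=b(I_hy_d-y_d,\varphi_j)+\langle\Box y_d,\varphi_j\rangle=\mathcal O(h^n)$. By Lemma~\ref{lem:decay},
\begin{equation}\label{eq:layer}
h^2|u_h(z)|+|y_h(z)-y_d(z)|\le C\big(h^2+e^{-c|\nu\cdot z-\beta|/h}\big).
\end{equation}
This proves the estimate for $y_h$.

Choose $D$ such that $\chi\ge c$ on $D$, and $\chi_0=1$ near the support of $\chi$. With $\Lambda$ from Lemma~\ref{lem:rad} and a number $\delta>0$ to be fixed in Step 4, let
\[
G(\nu,\beta):=h^{2-d}\int_{E_\nu}|\langle u_h,w_k\rangle|^2\,dk,\qquad E_\nu:=\{k:\ 0<|k|\le\Lambda,\ |\theta_k\cdot\nu|\ge\delta\}.
\]

\emph{Step 2: $G$ is controlled by the error.} For $g\in L^2(Q)$, the Cauchy--Schwarz inequality in $t$ and Plancherel's theorem in $x$ give
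\[
\int_{\mathbb R^d}|\langle g,e^{\ii\xi_k\cdot z/h}\rangle|^2\,dk\le T(2\pi h)^d\|g\|^2 .
\]
We apply this to the products of $\Sol u_h-y_d$ with the derivatives of $\chi_0$. By \eqref{eq:boxw} and \eqref{eq:repr},
\begin{equation}\label{eq:G1}
G(\nu,\beta)\le C\,\|\Sol u_h-y_d\|^2 .
\end{equation}

\emph{Step 3: $G$ is bounded.} Let $\xi_k'$ be the orthogonal projection of $\xi_k$ onto $\nu^\perp$. On $E_\nu$, the map $k\mapsto\xi_k'$ has the Jacobian $|\theta_k\cdot\nu|\ge\delta$. It is at most two-to-one, since
\[
[\xi_k+\rho\nu,\xi_k+\rho\nu]=2\rho|k|\,\theta_k\cdot\nu+\rho^2[\nu,\nu]
\]
has at most two zeros $\rho$. We integrate $u_hw_k$ first over the hyperplanes $H_\rho=\{z:\nu\cdot z=\rho\}$. Minkowski's inequality, the change of variables $k\mapsto\xi_k'$, and Plancherel's theorem on $H_\rho$ yield
\[
\Big(\int_{E_\nu}|\langle u_h,w_k\rangle|^2dk\Big)^{1/2}\le C\delta^{-1/2}h^{d/2}\int_{-R}^R\|\chi_0u_h\|_{L^2(H_\rho)}\,d\rho .
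\]
By \eqref{eq:layer}, the last integral is at most $Ch^{-1}$. Hence
\begin{equation}\label{eq:G2}
G(\nu,\beta)\le C/\delta .
\end{equation}

\emph{Step 4: The mean of $G$ is bounded from below.} Let $g_k=\chi r_k$, extended by zero, and let $\widehat g_k$ be its Fourier transform. By Lemma~\ref{lem:rad} and \eqref{eq:bounded}, for small $h$,
\begin{equation}\label{eq:freq}
\int_{|k|\le\Lambda}\int_{\mathbb R^n}|\theta_k\cdot\eta|^2\,|\widehat g_k(\eta)|^2\,d\eta\,dk\ge c\,h^{-2}.
\end{equation}
As $\|\nabla g_k\|\le C/h$, the frequencies with $|\theta_k\cdot\eta|<\delta|\eta|$ contribute at most $C\delta^2h^{-2}$. For a vector $e$ with $|e|\le h$, the $|e|$-neighborhood of the facets has measure at most $C|e|/h$. Since $\nabla r_k$ is piecewise constant, \eqref{eq:bounded} implies
\[
\|\nabla g_k(\cdot+e)-\nabla g_k\|_{L^2(\mathbb R^n)}^2\le C|e|\,h^{-3}.
\]
Averaging over $|e|\le h/N$, where $N\ge1$, we see that the frequencies with $|\eta|>N/h$ contribute at most $Ch^{-2}/N$. We fix $\delta$ small and $N$ large. Then \eqref{eq:freq} remains true, with a smaller $c$, when $\eta$ is restricted to
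\[
\Gamma_k:=\{\eta:\ |\eta|\le N/h,\ |\theta_k\cdot\eta|\ge\delta|\eta|\}.
\]

For fixed $k$ and $\nu$, let $F(\beta):=\langle y_d,r_k\rangle=\int_{\nu\cdot z<\beta}g_k\,dz$. The derivative $F'$ is supported in $[1-R,R-1]$, and its Fourier transform is $\rho\mapsto\widehat g_k(\rho\nu)$. Therefore,
\[
\int_{-R}^R|F|^2\,d\beta\ge c\,\|F'\|_{H^{-1}(\mathbb R)}^2\ge c\int_0^\infty\frac{|\widehat g_k(\rho\nu)|^2}{1+\rho^2}\,d\rho .
\]
Using \eqref{eq:repr} and polar coordinates $\eta=\rho\nu$, we arrive at
\begin{align*}
\int_{\mathcal P}G\,d\nu\,d\beta&\ge c\,h^{-2-d}\int_{|k|\le\Lambda}\int_{\Gamma_k}\frac{|\widehat g_k(\eta)|^2}{|\eta|^d(1+|\eta|^2)}\,d\eta\,dk\\
&\ge c\,h^2\int_{|k|\le\Lambda}\int_{\Gamma_k}|\theta_k\cdot\eta|^2\,|\widehat g_k(\eta)|^2\,d\eta\,dk\ \ge\ c .
\end{align*}

Together with \eqref{eq:G2}, this shows that $G\ge c$ on a set of measure at least $c$. Now \eqref{eq:G1} gives the assertion for one mesh. Finally, $\mathcal P$ has finite measure. For a sequence of meshes, the points that lie in infinitely many of these sets therefore form a set of measure at least $c$.
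\end{proof}

\begin{remark}
The set of hyperplanes in Theorem~\ref{thm:jump} may depend on the meshes. The theorem makes no claim about a prescribed target whose jumps are aligned with the mesh, such as the indicator function of a cube used in \cite{LLSY}.
\end{remark}

\section{Other choices of the control}\label{sec:other}
\subsection{Local recovery}
By Lemma~\ref{lem:state}, the FE state is accurate. We therefore smooth it first and apply the exact wave operator afterwards. The smoother is a standard combination of local projections \cite{Clement} with a smooth partition of unity \cite{MB}, adapted to both initial conditions.

Fix a nonnegative $\phi\in C_0^\infty(\mathbb R^n)$ with $\phi=1$ on $O_\kappa$. The functions
\[
\phi_i(z):=\phi\big((z-z_i)/h\big)\Big/\sum_j\phi\big((z-z_j)/h\big)
\]
form a smooth partition of unity on $\overline Q$, with derivatives of order $m$ bounded by $C_mh^{-m}$. As $Q$ is a Lipschitz domain, for small $h$ the elements meeting the support of $\phi_i$ lie in a patch $Q_i$ of at most $C$ elements that is connected through facets.

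If $Q_i$ has a facet in $\Sigma_0$, let $\mathcal V_i=\{0\}$. Otherwise, let $\mathcal V_i$ be the space of affine functions that vanish on all facets of $Q_i$ in $\Sigma$. With the $L^2(Q_i)$ projection $\pi_i$ onto $\mathcal V_i$, we define
\[
\mathcal R_hy:=\sum_i\phi_i\,\pi_iy\ \in\ X^2\cap C^\infty(\overline Q).
\]

\begin{lemma}\label{lem:smooth}
For $h\le h_0$, $s\in[0,2]$, and $y\in X^s$, there holds
\[
\|y-\mathcal R_hy\|+h^2\|\mathcal R_hy\|_{H^2(Q)}+h^4\|\mathcal R_hy\|_{H^4(Q)}\le Ch^s\|y\|_{X^s}.
\]
\end{lemma}

\begin{proof}
For $s=0$, this follows from the stability of $\pi_i$, inverse inequalities for affine functions, and the bounded overlap of the patches. By interpolation, it remains to treat $y\in X^2$.

The Bramble--Hilbert lemma gives an affine $\ell$ with
\[
\|y-\ell\|_{L^2(Q_i)}+h|y-\ell|_{H^1(Q_i)}\le C\epsilon_i,\qquad\epsilon_i:=h^2|y|_{H^2(Q_i)}.
\]
By the trace inequality, $h^{1/2}\|\ell\|_{L^2(F)}\le C\epsilon_i$ on the facets $F$ of $Q_i$ in $\Sigma\cup\Sigma_0$, and $h^{3/2}\|\partial_t\ell\|_{L^2(F)}\le C\epsilon_i$ on those in $\Sigma_0$. These facets lie in finitely many fixed hyperplanes, and for small $h$ a patch does not meet two distinct parallel ones. If a facet in $\Sigma_0$ occurs, or if two different hyperplanes occur, the above bounds control the value and the full gradient of $\ell$, so that $\|\ell\|_{L^2(Q_i)}\le C\epsilon_i$. If only one lateral hyperplane occurs, we subtract from $\ell$ its trace on this hyperplane, extended constantly in the normal direction. This changes $\ell$ by at most $C\epsilon_i$ in $L^2(Q_i)$ and gives an element of $\mathcal V_i$. If none occurs, then $\ell\in\mathcal V_i$. In all cases,
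\[
\|y-\pi_iy\|_{L^2(Q_i)}\le C\epsilon_i,
\]
which bounds $\|y-\mathcal R_hy\|$. On an element $\tau$ with vertex $z_j$, we have $\mathcal R_hy-\pi_jy=\sum_i\phi_i(\pi_iy-\pi_jy)$. Hence $|\mathcal R_hy|_{H^m(\tau)}\le Ch^{-m}\sum_{Q_i\supset\tau}\epsilon_i$ for $m=2,3,4$, and summation over the elements completes the proof.
\end{proof}

\begin{theorem}\label{thm:rec}
Let $h\le h_0$, $s\in[0,2]$, and $y_d\in X^s$. For any $\widetilde y_h\in Y_h$, the control $\widetilde u_h:=\Box\mathcal R_h\widetilde y_h\in C^\infty(\overline Q)$ satisfies
\[
\|\Sol\widetilde u_h-y_d\|+h^2\|\widetilde u_h\|\le C\big(\|\widetilde y_h-y_d\|+h^s\|y_d\|_{X^s}\big).
\]
For the FE state $\widetilde y_h=y_h$ of \eqref{eq:scheme}, the right-hand side is at most $Ch^s\|y_d\|_{X^s}$.
\end{theorem}

\begin{proof}
We have $\Sol\widetilde u_h=\mathcal R_h\widetilde y_h=\mathcal R_h(\widetilde y_h-y_d)+\mathcal R_hy_d$. We apply Lemma~\ref{lem:smooth} with the index $0$ to the first term, and with the index $s$ to the second. The last assertion is Lemma~\ref{lem:state}.
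\end{proof}

Thus $\widetilde u_h$ obeys the same cost bound as $u_h$ in \eqref{eq:state}. Each $\pi_i\widetilde y_h$ is computed with a bounded number of operations. The theorem also covers inexact iterates and FE states from the energy regularization. For a target \eqref{eq:jump}, smoothing the jump over a width $h$ gives $v\in X^2$ with $\|y_d-v\|+h^2\|v\|_{X^2}\le Ch^{1/2}$. Applying Theorem~\ref{thm:rec} with $v$ in place of $y_d$ and $\widetilde y_h=y_h$, we obtain $\|\Sol\widetilde u_h-y_d\|\le Ch^{1/2}$ for all these targets.

\subsection{Piecewise-linear controls}
The control $\widetilde u_h$ is in general not in $S_h^1$. We finally show that this cannot be avoided. For $1/h\in\mathbb N$, the \emph{Kuhn mesh} of $Q=(0,1)^n$ is cut out by the hyperplanes on which a coordinate, or the difference of two coordinates, lies in $h\mathbb Z$. It divides each cube of side $h$ into $n!$ simplices.

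\begin{theorem}\label{thm:barrier}
Let $d\ge2$, $s\in[0,2]$, $h\le h_0$, and
\[
\mathcal E_s(\mathcal T_h):=\sup_{0\ne y_d\in X^s}\ \inf_{v_h\in S_h^1}\frac{\|\Sol v_h-y_d\|}{\|y_d\|_{X^s}} .
\]
Then $\mathcal E_s(\mathcal T_h)\le Ch^{3s/4}$ on every mesh, and $\mathcal E_s(\mathcal T_h)\ge ch^{3s/4}$ on the Kuhn mesh of $(0,1)^n$.
\end{theorem}

\begin{proof}
Let $H=h^{3/4}$. We construct $\mathcal R_H$ on an auxiliary quasi-uniform mesh of size $H$, obtained by uniform refinement of a fixed triangulation of $Q$. Let $v_h\in S_h^1$ be the $L^2$ projection of $u=\Box\mathcal R_Hy_d$. For $g\in L^2(Q)$ and $w=\Sol^*g$,
\[
\langle\Sol(v_h-u),g\rangle=\langle v_h-u,w-\Pi_hw\rangle\le Ch^3\|u\|_{H^2(Q)}\|g\| .
\]
Since $\Sol u=\mathcal R_Hy_d$, Lemma~\ref{lem:smooth} gives $\|\Sol v_h-y_d\|\le C(H^s+h^3H^{s-4})\|y_d\|_{X^s}$. This is the upper bound.

For the lower bound, we construct a test function that is orthogonal to all of $S_h^1$. The distributional Hessian of $v_h\in S_h^1$ is a linear combination of the surface measures of the facets $F$, multiplied by the matrices $\nu_F\nu_F^\top$, where $\nu_F$ is a normal of $F$. On the Kuhn mesh, $\partial_{x_1}\partial_tv_h$ is therefore a measure on the hyperplanes $x_1-t\in h\mathbb Z$. Let $\lambda=h^{-3/4}$, $\mu=2\pi/h+\lambda$, and
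\[
\xi:=\big(\mu,\lambda,0,\dots,0,-\sqrt{\mu^2+\lambda^2}\big),\qquad\eta:=\xi-\frac{2\pi}h\,(1,0,\dots,0,-1),
\]
where $\xi$ has no zero entries if $d=2$. Fix a real, nonzero $\chi\in C_0^\infty(Q)$. The function $\chi\,(e^{\ii\eta\cdot z}-e^{\ii\xi\cdot z})$ vanishes on those hyperplanes. Thus, by \eqref{eq:ultra},
\begin{equation}\label{eq:annih}
\langle\Sol v_h,\Box w\rangle=\langle v_h,w\rangle=0\quad\forall\,v_h\in S_h^1,\qquad w:=\partial_{x_1}\partial_t\big(\chi\,(e^{\ii\eta\cdot z}-e^{\ii\xi\cdot z})\big).
\end{equation}
We have $[\xi,\xi]=0$, $\eta_1=\eta_2=\lambda$, and $\eta_t=-\lambda(1+\mathcal O(h^{1/4}))$. Hence $-\eta_1\eta_t[\eta,\eta]=\lambda^4(1+\mathcal O(h^{1/4}))$, where $\lambda^4=h^{-3}$. It follows that
\[
h^3\,\Box w=\chi\,e^{\ii\eta\cdot z}+\widetilde\chi_h\,e^{\ii\xi\cdot z}+\mathcal O(h^{1/4})
\]
uniformly in $Q$, with functions $\widetilde\chi_h\in C_0^\infty(Q)$ that are bounded in $C^1(\overline Q)$.

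Take $y_d=\chi\,e^{-\ii\eta\cdot z}$, so that $\|y_d\|_{X^s}\le C\lambda^s$. Integration by parts gives $\langle y_d,\widetilde\chi_he^{\ii\xi\cdot z}\rangle=\mathcal O(h)$. Therefore $\langle y_d,h^3\Box w\rangle\to\|\chi\|^2$ as $h\to0$, while $\|h^3\Box w\|\le C$. By \eqref{eq:annih}, $\|\Sol v_h-y_d\|\ge c$ for all complex-valued $v_h\in S_h^1$. Passing to the real or the imaginary part of $y_d$ proves the lower bound.
\end{proof}

The lower bound does not depend on how $v_h$ is computed. In particular, it applies to the control $-\varrho^{-1}p_h$ of the FE scheme for every constant $\varrho>0$, even if $\varrho$ is chosen separately for each target.

\section{Conclusion and outlook}\label{sec:end}
For the $L^2$-regularized hyperbolic OCP with $\varrho=h^4$, an accurate FE state does not imply an equally accurate response of the system. In $d\ge2$ space dimensions, the exact state of the computed control loses precisely one order in the worst case, on every family of shape-regular, quasi-uniform meshes. For targets with a planar jump, it need not converge. On Kuhn meshes, no continuous piecewise-linear control improves on the worst-case order $h^{3s/4}$. The solvers of \cite{LLSY} can nevertheless be used without change: if $-\varrho^{-1}p_h$ is replaced by $\Box\mathcal R_hy_h$, the exact state has the order $h^s$, at linear additional work.

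The constants in the lower bounds of Theorems~\ref{thm:main} and~\ref{thm:jump} come from a compactness argument and are not explicit. We have not performed numerical experiments, and their size on practical meshes remains to be determined. Our analysis also leaves open adaptive meshes with a variable regularization parameter, elements of higher order, and the sharp rates for $d=1$.

\begin{thebibliography}{99}

\bibitem{BS}
I.~Babu\v ska and S.~Sauter.
Is the pollution effect of the FEM avoidable for the Helmholtz equation considering high wave numbers?
{\em SIAM J. Numer. Anal.}, 34(6):2392--2423, 1997.

\bibitem{Beck}
J.~Beck.
Irregularities of distribution. I.
{\em Acta Math.}, 159:1--49, 1987.

\bibitem{Brion}
M.~Brion.
Points entiers dans les poly\`edres convexes.
{\em Ann. Sci. \'Ecole Norm. Sup.}, 21(4):653--663, 1988.

\bibitem{BFMO}
E.~Burman, A.~Feizmohammadi, A.~M\"unch, and L.~Oksanen.
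Spacetime finite element methods for control problems subject to the wave equation, 2021.
arXiv:2109.07890.

\bibitem{Clement}
P.~Cl\'ement.
Approximation by finite element functions using local regularization.
{\em RAIRO Anal. Num\'er.}, 9(R-2):77--84, 1975.

\bibitem{DMS}
S.~Demko, W.~F. Moss, and P.~W. Smith.
Decay rates for inverses of band matrices.
{\em Math. Comp.}, 43(168):491--499, 1984.

\bibitem{KS}
M.~N. Kolountzakis and E.~Spyridakis.
Curves in the Fourier zeros of polytopal regions and the Pompeiu problem, 2024.
arXiv:2404.03405.

\bibitem{LLSY}
U.~Langer, R.~L\"oscher, O.~Steinbach, and H.~Yang.
Robust finite element solvers for distributed hyperbolic optimal control problems, 2024.
arXiv:2404.03756.

\bibitem{LLSYnested}
U.~Langer, R.~L\"oscher, O.~Steinbach, and H.~Yang.
State-based nested iteration solution of a class of optimal control problems with PDE constraints.
{\em Math. Control Relat. Fields}, 15(4):1496--1537, 2025.
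Section numbers refer to arXiv:2505.19062.

\bibitem{LS}
R.~L\"oscher and O.~Steinbach.
Space-time finite element methods for distributed optimal control of the wave equation.
{\em SIAM J. Numer. Anal.}, 62(1):452--475, 2024.

\bibitem{MR}
F.~C. Machado and S.~Robins.
The null set of a polytope, and the Pompeiu property for polytopes, 2021.
arXiv:2104.01957.

\bibitem{MB}
J.~M. Melenk and I.~Babu\v ska.
The partition of unity finite element method: Basic theory and applications.
{\em Comput. Methods Appl. Mech. Engrg.}, 139:289--314, 1996.

\bibitem{PK}
G.~Peralta and K.~Kunisch.
Mixed and hybrid Petrov--Galerkin finite element discretization for optimal control of the wave equation.
{\em Numer. Math.}, 150:591--627, 2022.

\bibitem{ScottZhang}
L.~R. Scott and S.~Zhang.
Finite element interpolation of nonsmooth functions satisfying boundary conditions.
{\em Math. Comp.}, 54(190):483--493, 1990.

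\bibitem{SZ}
O.~Steinbach and M.~Zank.
Coercive space-time finite element methods for initial boundary value problems.
{\em Electron. Trans. Numer. Anal.}, 52:154--194, 2020.

\bibitem{Zuazua}
E.~Zuazua.
Propagation, observation, and control of waves approximated by finite difference methods.
{\em SIAM Rev.}, 47(2):197--243, 2005.

\end{thebibliography}
\end{document}
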